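# How Much Bounded Noise Can Be Removed from a Hyperbolic Orbit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orbit $x_n=F^n(x_0)$ of an unknown diffeomorphism, lying in or converging to a compact hyperbolic set in $\mathbb R^d$, is observed as $y_n=x_n+e_n$. The errors are independent, have mean zero, and are bounded by a known constant $\delta$. Their laws are otherwise arbitrary. Lalley showed that the orbit can be recovered if the set has a separation threshold $\Delta>5\delta$. We show that $\Delta\ge 2\sqrt3\,\delta$ suffices, and that the constant $2\sqrt3$ is the best possible in every dimension $d\ge3$. If the errors are also identically distributed, then $\Delta\ge2\delta$ suffices, and the constant $2$ is the best possible for $d\ge2$. No rate of convergence is obtained.

## 1. Introduction

Distinct orbits of a hyperbolic system must at some time be more than a fixed distance $\Delta$ apart. Observational errors that are small compared with $\Delta$ therefore cannot hide the identity of an orbit, and it may be possible to remove them even if the dynamics are unknown. This paper asks how small they must be. The data are

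$$y_n=x_n+e_n,\qquad x_n=F^n(x_0),\qquad 0\le n\le m, \tag{1}$$

where the errors $e_n$ are independent, centered, and bounded by $\delta$. Neither $F$ nor the laws of the errors are known.

Lalley [8] proved that the signal can be consistently recovered when $\Delta>5\delta$. Lalley and Nobel [9] extended this to expansive homeomorphisms with $\Delta\ge5\delta$, and obtained almost sure convergence of the average error for every orbit. Their negative result for bounded noise requires the support of the noise to contain a ball whose radius is $3/2$ times the diameter of the invariant set. See [10] for a survey. We know of no later improvement of the constant 5.

Our main result is that, for hyperbolic sets in dimension $d\ge 3$, the exact constant is $2\sqrt3=3.464\ldots$. In any dimension, a filter that depends only on $\delta$ recovers every orbit when $\Delta\ge2\sqrt3\,\delta$ (Theorems 1 and 2). If $d\ge3$ and $\Delta<2\sqrt3\,\delta$, then two different horseshoes can produce exactly the same observations, and no filter works for both (Theorem 3).

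The improvement cannot be had by tuning the filter of [8, 9], which averages over matching blocks of data. The analysis of that filter uses only the separation of orbits, and Theorem 3 also shows that for $d\ge2$ separation alone does not permit any constant below 4. To pass from 4 to $2\sqrt3$ we use the angle between the stable and unstable directions.

The examples of Theorem 3 have errors whose laws depend on the state, as the hypotheses of [8] allow. For identically distributed errors the constant drops to 2, which is exact for $d\geq 2$ (Theorem 4).

## 2. Background: Hyperbolicity, Separation, and Filters

**2.1. Hyperbolic sets.** Let $F$ be a $C^1$ diffeomorphism of an open set $M\subset\mathbb R^d$. All norms are Euclidean. A compact invariant set $\Lambda$ is *hyperbolic* if the tangent spaces over $\Lambda$ have a $DF$-invariant splitting $E^s\oplus E^u$ such that, for some $C<\infty$, some $\lambda<1$, and all $n\ge1$,

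$$|DF^nw|\le C\lambda^n|w|\quad(w\in E^s),\qquad |DF^{-n}w|\le C\lambda^n|w|\quad(w\in E^u). \tag{2}$$

By a *horseshoe* we mean a hyperbolic set on which $F$ is topologically conjugate to a full shift. A horseshoe is a topologically mixing Axiom A basic set in the sense of [8].

**2.2. Separation thresholds.** Let $F$ be a homeomorphism of a compact set $\Lambda\subset\mathbb R^d$. As in [9], call $\Delta>0$ a *separation threshold* if for any distinct $\xi,\xi'\in\Lambda$ there is an $n\in\mathbb Z$ with $|F^n\xi-F^n\xi'|>\Delta$. Every smaller positive number is then a separation threshold too. If one exists, $F$ is *expansive*. This is always the case on a hyperbolic set.

**2.3. Filters.** A *filter* is a sequence of Borel maps $(y_0,\dots,y_m)\mapsto(\hat x_0,\dots,\hat x_m)$. It is *weakly consistent*, for a given orbit and given error laws, if for each $\varepsilon>0$ the fraction of indices $n\le m$ with $|\hat x_n-x_n|\ge\varepsilon$ tends to 0 in probability. This is the conclusion of [8, Theorem 1].

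We write $\sigma$ for the shift, $(\sigma z)_i=z_{i+1}$. A finite sequence is padded with zeros on both sides before it is shifted. The gap between the lines spanned by nonzero vectors $a,b$ is measured by

$$\angle(a,b)=\min_\pm\Big|\frac a{|a|}\pm\frac b{|b|}\Big|\ \le\ \frac{2|a-b|}{|a|}. \tag{3}$$

## 3. Signal Extraction

**3.1. Independent noise.** The assumption on the errors is that of [8].

**Hypothesis 1.** *Given $x_0$, the vectors $e_n$ are independent, have mean zero, and satisfy $|e_n|\le\delta$.*

Their laws may depend on both $n$ and $x_0$. In the positive results we regard $x_0$ as fixed.

**3.1.1. Algorithm R.** The algorithm looks for a sequence that resembles a hyperbolic orbit and whose residuals resemble noise. It has two parameters, $\delta$ and $\Delta$.

Fix integers $1\le L\le N$. A *window* of a sequence is a block $w=(w_{-N},\dots,w_N)$ of $2N+1$ consecutive terms, padding excluded. Call a difference $u$ of two windows *short* if $\max_i|u_i|<\Delta+1/N$. A sequence, or a set of sequences, is *$(L,N)$-regular* if the following hold whenever $w$, $w+u$, $w+v$ are windows occurring in it:

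- **(R1)** $|u_1|\le N|u_0|$ and $|u_{-1}|\le N|u_0|$.
- **(R2)** If $u$ is short, then $\max(|u_{-L}|,|u_L|)\ge2|u_0|$.
- **(R3)** If $u,v$ are short, $|u_{-L}|<|u_0|$, and $|v_L|<|v_0|$, then $\angle(u_0,v_0)\ge1/N$.

These are closed conditions on the three windows. *Regular* means $(L,N)$-regular for some pair $(L,N)$.

Next consider the functions

$$\varphi(z,y)=\exp\Big\{\sqrt{-1}\,\Big(\sum_i\theta_i\cdot z_i+\sum_{i\ne0}\theta_i'\cdot y_i\Big)\Big\},$$

where $\theta_i,\theta'_i\in\mathbb Q^d$ and only finitely many of them are nonzero. None of these functions involves $y_0$. List them as $\varphi_1,\varphi_2,\dots$, with repetitions allowed, so that $\varphi_k$ involves only indices $|i|\le k$. Call $z=(z_0,\dots,z_m)$ *acceptable* if $|y_n-z_n|\le\delta$ for all $n$ and

$$\Big|\sum_{n=0}^m(y_n-z_n)\,\varphi_k(\sigma^nz,\sigma^ny)\Big|\le m^{3/4}\qquad\text{for all }k\le\log m. \tag{4}$$

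Fix an enumeration of the pairs $(L,N)$. *Algorithm R takes the first pair for which an acceptable $(L,N)$-regular sequence exists, and returns the lexicographically smallest such sequence as $\hat x$.* If there is no such pair, it returns $y$. For each pair the admissible $(y,z)$ form a closed set with compact sections, so the output is a Borel function of the data.

**Theorem 1.** *Let $\Lambda$ be a compact hyperbolic set of a $C^1$ diffeomorphism $F$, with a separation threshold of at least $2\sqrt3\,\delta$. Assume Hypothesis 1, and assume that $\operatorname{dist}(x_n,\Lambda)\to0$. Then Algorithm R, run with $\Delta=2\sqrt3\,\delta$, satisfies*

$$\frac1{m+1}\sum_{n=0}^m|\hat x_n-x_n|\to0\qquad\text{almost surely.} \tag{5}$$

This covers every orbit in $\Lambda$ and, if $\Lambda$ is an attractor, every orbit in its basin. For typical orbits the convergence is uniform away from the ends of the series.

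**Theorem 2.** *Assume in addition that the empirical distribution of $x_0,\dots,x_m$ converges weakly to a measure whose support is $\Lambda$. Then for any sequence $\kappa_m\to\infty$ with $\kappa_m\le m/3$,*

$$\max_{\kappa_m\le n\le m-\kappa_m}|\hat x_n-x_n|\to0\qquad\text{almost surely.} \tag{6}$$

The added assumption holds for almost every $x_0$ under any ergodic measure on $\Lambda$, once $\Lambda$ is replaced by the support of that measure. In particular, Theorem 2 covers the Gibbs states [1] treated in [8, Theorem 2].

**3.1.2. Remarks on the method.** Algorithm R is meant to locate the threshold, and we make no claim that it can be implemented efficiently. Several of its ingredients are borrowed. Kostelich and Yorke [7] reduce noise by seeking a simple dynamical system consistent with the data. Davies and Kovac [2] select the simplest regression function whose residuals pass a family of tests. Countable unions of closed models appear in Dembo and Peres [3]. The use of joinings in filtering goes back to Furstenberg [4]; see also McGoff and Nobel [11]. The main new step is the uniqueness result, Proposition 1 of section 5.

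**3.2. Noise above the threshold.**

**Theorem 3.** *Suppose that either* (a) *$d\ge3$ and $0<\Delta<2\sqrt3\,\delta$, or* (b) *$d\ge2$ and $0<\Delta<4\delta$. Then there are homeomorphisms $F,F'$ of compact sets $\Lambda,\Lambda'\subset\mathbb R^d$, both with separation threshold $\Delta$, and a stationary process $(x_n,x'_n,y_n)$, such that:*

1. *$x$ is an orbit of $F$ and $x'$ is an orbit of $F'$;*
2. *$y-x$ satisfies Hypothesis 1 given $x_0$, and $y-x'$ satisfies it given $x_0'$;*
3. *$|x_n-x_n'|\ge\delta$ for all $n$.*

*In case* (a), *$\Lambda$ and $\Lambda'$ can be taken to be horseshoes of $C^\infty$ diffeomorphisms of $\mathbb R^d$. In both cases, every filter fails to be weakly consistent for some orbit of one of the two systems, with errors satisfying Hypothesis 1.*

We do not know the best constant in Theorem 1 for $d=2$, or for attractors alone.

**3.3. Identically distributed noise.**

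**Hypothesis 2.** *Hypothesis 1 holds and, given $x_0$, the $e_n$ have a common law.*

This law is still unknown. Let $\psi_1,\psi_2,\dots$ list the functions $w\mapsto\exp(\sqrt{-1}\,\theta\cdot w)$ with $\theta\in\mathbb Q^d$. *Algorithm R$'$* is Algorithm R with $\Delta=2\delta$ and one more condition for acceptability: there must be a probability measure $\nu$ on $\{|w|\le\delta\}$ such that

$$\Big|\sum_{n=0}^m\Big(\psi_l(y_n-z_n)-\int\psi_l\,d\nu\Big)\varphi_k(\sigma^nz,\sigma^ny)\Big|\le m^{3/4}\qquad\text{for all }k,l\le\log m. \tag{7}$$

This condition is closed, because $\nu$ ranges over a weakly compact set.

**Theorem 4.** (a) *Under Hypothesis 2, Theorems 1 and 2 hold for Algorithm R$'$ with $2\delta$ in place of $2\sqrt3\,\delta$.*

(b) *If $d\ge2$ and $0<\Delta<2\delta$, there are a horseshoe with separation threshold $\Delta$ and an error law satisfying Hypothesis 2 for which no filter is weakly consistent for all orbits.*

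## 4. Proof of Theorem 3

The observations will be the edges of a finite bipartite graph, and the two signals will lie near their two endpoints. Put $q=3$ and $D=2\sqrt3$ in case (a), and $q=2$ and $D=4$ in case (b).

**Lemma 1.** *For each $\eta>0$ there are a finite $q$-regular bipartite graph with vertex classes $S,S'$, a point $c(v)\in\mathbb R^q$ for each vertex, and a point $p(s,t)\in\mathbb R^q$ for each edge, such that:*

(i) *for each edge $(s,t)$, both $c(s)$ and $c(t)$ are within $1+\eta$ of $p(s,t)$, and $|c(s)-c(t)|\ge2-\eta$;*

(ii) *$|c(v)-c(\tilde v)|\ge D-\eta$ for distinct vertices of the same class;*

(iii) *the $q$ points attached to the edges at a vertex $v$ are affinely independent, and their centroid is within $\eta$ of $c(v)$.*

*Proof.* For $q=2$, place an even number of vertices around a large circle, separated by arcs of length 2. Let the points $p(s,t)$ be the midpoints of these arcs.

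For $q=3$, take the planar honeycomb lattice with edges of length 2, and let the points $p(s,t)$ be the midpoints of the edges. This satisfies (i)–(iii) with $\eta=0$, and has periods $(2\sqrt3,0)$ and $(0,6)$. Reduce it modulo large multiples $(2\pi\rho,0)$ and $(0,2\pi R)$ of these periods. Embed the resulting flat torus in $\mathbb R^3$ by

$$(\rho\theta,R\phi)\mapsto(A\cos\phi,\ A\sin\phi,\ \rho\sin\theta),\qquad A=R+\rho\cos\theta.$$

The squared distance between two image points is

$$4\rho^2\sin^2\frac{\theta-\tilde\theta}2+4A\tilde A\sin^2\frac{\phi-\tilde\phi}2 .$$

Let $\rho\to\infty$ and $R/\rho\to\infty$. The Euclidean and flat distances, each truncated at 5, then differ by an amount that tends to 0 uniformly. This gives (i) and (ii). A vertex and its three midpoints approach, up to congruence, the center and corners of an equilateral triangle, which gives (iii). □

*Proof of Theorem 3.* Regard $\mathbb R^q$ as a subspace of $\mathbb R^d$. Let $r:S\cup S'\to(0,1)$ be injective, and let $\lambda>0$ be small. In case (a), define for $k\ge1$

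$$J_k(s,t)=\lambda^kr(s)r(t),\qquad J_{-k}(s,t)=\lambda^kr(s)^2r(t)^2 .$$

In case (b), put $J_k(s,t)=\lambda^{\ell(k)}r(s)r(t)$, where $\ell$ is a bijection from $\mathbb Z\setminus\{0\}$ onto the positive integers.

An absolutely summable, translation invariant interaction on a finite alphabet has a stationary Gibbs measure [6, Chapters 4 and 5]. Thus there is a stationary sequence of edges $(s_n,t_n)$ with the following property. For each finite set $I$, the conditional law of the edges indexed by $I$, given all the others, is proportional to

$$\exp\sum_{i\ne j,\ \{i,j\}\cap I\ne\emptyset}J_{i-j}(s_i,t_j).$$

Condition further on $(s_i)_{i\in I}$. The terms with $j\notin I$ are then constant. The resulting law of $(t_j)_{j\in I}$ is a product measure that does not depend on $(t_j)_{j\notin I}$. Hence, given $\mathbf s=(s_n)$, the $t_j$ are independent, and

$$P(t_j=t\mid\mathbf s)\ \propto\ \exp\sum_{k\ne0}J_k(s_{j+k},t)\qquad\text{for $t$ adjacent to $s_j$}. \tag{8}$$

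In the same way the $s_i$ are independent given $\mathbf t=(t_n)$. (This two-way conditional independence is the familiar feature of Smolensky's restricted Boltzmann machine [13].) Define

$$y_n=p(s_n,t_n),\qquad x_n=E(y_n\mid\mathbf s),\qquad x_n'=E(y_n\mid\mathbf t).$$

By (8), $x_n=\pi(\sigma^n\mathbf s)$ for a continuous map $\pi:S^{\mathbb Z}\to\mathbb R^d$. For small $\lambda$ the law (8) is nearly uniform, so $|x_n-c(s_n)|\le2\eta$. Likewise $|x'_n-c(t_n)|\le2\eta$. Therefore

$$|y_n-x_n|\le1+3\eta,\qquad|y_n-x'_n|\le1+3\eta,\qquad|x_n-x_n'|\ge2-5\eta. \tag{9}$$

Moreover, two sequences in $S^{\mathbb Z}$ that differ at time $n$ give values of $x_n$ at least $D-5\eta$ apart, and the same is true for $x'$. We now show that $x$ and $x'$ are orbits.

*Case* (b). The point $x_0$ determines $s_0$. Its position on the segment between the two points $p(s_0,t)$ determines the odds in (8), and hence the sum $\sum_{k\ne0}\lambda^{\ell(k)}r(s_k)$. For small $\lambda$ this sum determines every $s_k$ with $k\ne0$. So $\pi$ is injective, and $F=\pi\sigma\pi^{-1}$ is a homeomorphism of $\Lambda=\pi(S^{\mathbb Z})$. The same argument applies to $x'$.

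*Case* (a). Here $x_0=\Phi_{s_0}(\alpha,\beta)$, where

$$\alpha=\sum_{k\ge1}\lambda^kr(s_k),\qquad\beta=\sum_{k\ge1}\lambda^kr(s_{-k})^2,\qquad\Phi_s(\alpha,\beta)=\frac{\sum_te^{\alpha r(t)+\beta r(t)^2}p(s,t)}{\sum_te^{\alpha r(t)+\beta r(t)^2}},$$

and $t$ runs over the three neighbors of $s$. The three points $(r(t),r(t)^2)$ lie on a parabola, so they are not collinear. Neither are the three points $p(s,t)$. Hence $\Phi_s$, which does not depend on $\lambda$, is a diffeomorphism of $\mathbb R^2$ onto an open triangle.

Adding $d-2\ge1$ normal coordinates, with a suitable choice of sign, extends $\Phi_s$ to an orientation-preserving embedding $\Psi_s:\mathbb R^d\to\mathbb R^d$. By Proposition 2 of the appendix, for small $\lambda$ the map $\pi$ is injective and $x$ is an orbit in a horseshoe. The same holds for $x'$, with $r$ and $r^2$ interchanged.

In both cases, conditioning on $x_0$ is the same as conditioning on $\mathbf s$, so the errors $y_n-x_n$ are conditionally independent and centered. The same holds for $x'$. Choose $\eta$ small and dilate $\mathbb R^d$ by the factor $\delta/(1+3\eta)$. Then $\Delta$ is a separation threshold for both systems, and (9) gives properties 1–3.

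Finally, apply any filter to $y$. Each $\hat x_n$ is at distance at least $\delta/2$ from one of $x_n,x'_n$, so the two corresponding fractions of indices add up to at least 1. If the filter were weakly consistent given each value of $x_0$, and given each value of $x'_0$, then both fractions would tend to 0 in mean, by bounded convergence. This is impossible. □

## 5. Proof of Theorem 1

We first show that the true signal is eventually among the candidates considered by the algorithm. We then show that two candidates cannot differ in the limit. Lemmas 2–4 are valid for any $\Delta>0$.

**Lemma 2.** *If $\Delta$ is a separation threshold for the hyperbolic set $\Lambda$ and $\operatorname{dist}(x_n,\Lambda)\to0$, then $(x_n)_{n\ge0}$ is regular.*

*Proof.* Let $w=w^s+w^u$ be a tangent vector at a point of $\Lambda$. If $|w^u|\ge|w^s|$, then (2) gives $|DF^Lw|\ge(C^{-1}\lambda^{-L}-C\lambda^L)|w|/2$ for large $L$. Otherwise the same bound holds for $DF^{-L}w$. By continuity we can therefore fix $L$, and a compact neighborhood $U\subset M$ of $\Lambda$, so that at all points of $U$

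$$\max(|DF^Lw|,|DF^{-L}w|)\ge3|w|\qquad\text{for all }w. \tag{10}$$

Choose $\rho>0$ such that, for $\xi,\xi+w\in U$ with $|w|\le\rho$,

$$|F^{\pm L}(\xi+w)-F^{\pm L}(\xi)-DF^{\pm L}(\xi)w|\le|w|. \tag{11}$$

For large $N$, the center of every window lies in $U$, and every short difference $u$ has $|u_0|\le\rho$. Indeed, if the second statement failed for infinitely many $N$, a passage to the limit would give distinct points of $\Lambda$ whose orbits stay within $\Delta$ at all times.

Take such an $N$, larger than $L$, than $\sup_U\|DF^L\|$, and than the Lipschitz constants of $F^{\pm1}$ on $U$. Then (R1) holds, and (R2) follows from (10) and (11).

Under the assumptions of (R3), inequality (11) gives $|DF^{-L}u_0|<2|u_0|$ and $|DF^Lv_0|<2|v_0|$, with all derivatives taken at the center of the common base window. By (10), $|DF^Lu_0|\ge3|u_0|$. So $DF^L$ maps both vectors $u_0/|u_0|\pm v_0/|v_0|$ to vectors of length at least 1, and $\angle(u_0,v_0)\ge1/N$. □

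**Lemma 3.** *Let $X$ be a shift-invariant $(L,N)$-regular set of two-sided sequences, and let $x,\ x+u,\ x+v\in X$.*

(a) *If $|u_i|<\Delta+1/N$ for $|i|\le kN$, then $|u_0|\le2^{-k}\max_{|i|\le kN}|u_i|$. Consequently, if $u\ne0$, then $|u_i|\ge\Delta+1/N$ for some $i$.*

(b) *If $u\ne0$, then $u_0\ne0$.*

(c) *Suppose $u,v\ne0$, $|u_i|\le\Delta$ for all $i\le N$, and $|v_i|\le\Delta$ for all $i\ge-N$. Then $\angle(u_0,v_0)\ge1/N$.*

*Proof.* Part (a) follows by applying (R2) $k$ times, since $L\le N$. Part (b) follows from (R1).

For (c), suppose that $|u_{-L}|\ge|u_0|$. Since $u_0\neq 0$, condition (R2) at time $-L$ forces $|u_{-2L}|\ge2|u_{-L}|$. By induction $|u_{-kL}|\ge2^{k-1}|u_0|$ for all $k\ge1$, which contradicts the bound on $u$. Hence $|u_{-L}|<|u_0|$. In the same way $|v_L|<|v_0|$, and (R3) applies. □

**Lemma 4.** *Under Hypothesis 1, almost surely $(x_0,\dots,x_m)$ is acceptable for all large $m$.*

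*Proof.* The vector $e_n\varphi_k(\sigma^nx,\sigma^ny)$ is bounded by $\delta$. It has mean zero, because its second factor does not involve $e_n$. It depends only on the $e_i$ with $|i-n|\le k$, so the terms in any one residue class modulo $2k+1$ are independent.

Apply Hoeffding's inequality to each class and each real coordinate. The probability that (4) fails for a given $k$ is then at most $Ck\exp(-c\sqrt m/k^2)$, where $C,c>0$ depend only on $d$ and $\delta$. These bounds are summable over all $m$ and $k\le\log m$, so the Borel–Cantelli lemma applies. □

Write $y^n=(y_i)_{i\ne n}$ for the sequence $y$ with its $n$th term deleted.

**Proposition 1.** *Let $\Delta=2\sqrt3\,\delta$, and let $X,X'$ be compact, shift-invariant, regular sets of two-sided sequences. Let $(x,x',y)$ be a stationary process such that, almost surely, $x\in X$, $x'\in X'$, $|y_0-x_0|\le\delta$, $|y_0-x'_0|\le\delta$, and*

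$$E(y_0\mid x,y^0)=x_0,\qquad E(y_0\mid x',y^0)=x_0'. \tag{12}$$

*Then $x=x'$ almost surely.*

The idea is as follows. Suppose that a single observation $y_j$ can alter $x$ without altering $x'$. For large positive $j$ this moves $x_0$ in an unstable direction, and for large negative $j$ in a stable direction. A covariance identity will show that the two directions are asymptotically the same, contrary to (R3).

*Proof.* Regularity is preserved when $N$ is increased, so we may use the same $N$ for $X$ and $X'$. Take as sample space the compact set $\Omega$ of all triples $(x,x',y)$ with $x\in X$, $x'\in X'$, and $|y_n-x_n|,|y_n-x'_n|\le\delta$ for all $n$.

We repeatedly use the following fact about continuous maps $f,g$ from $\Omega$ to metric spaces. If the value of $f$ determines that of $g$, then $g$ is a continuous function of $f$, and so is measurable with respect to $f$.

Let $\mathcal H_n$ be the $\sigma$-field generated by $(x,y^n)$, and $\mathcal H'_n$ the one generated by $(x',y^n)$. By (12), it is enough to prove that $\mathcal H_0=\mathcal H'_0$ up to null sets.

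*Step 1: Local labels.* Call two points $(x,x',y)$ and $(\tilde x,\tilde x',\tilde y)$ of $\Omega$ *related at $n$* if

$$y_i=\tilde y_i\ \text{ for }0<|i-n|\le N,\qquad\text{and}\qquad|x_n-\tilde x_n|\le\Delta.$$

Since $2\delta\le\Delta$, Lemma 3(a) then gives $|x_n-\tilde x_n|\le\Delta/2$. The relation is therefore transitive. It is a closed equivalence relation, so its quotient map $a_n$ is a continuous map onto a compact metrizable space. This map has two properties:

- $a_n$ is determined by $(y_i)_{|i-n|\le N}$, since $2\delta\le\Delta$.
- $(a_n,y^n)$ and $(x,y^n)$ determine each other, by Lemma 3(a). Thus $(a_n,y^n)$ generates $\mathcal H_n$.

Define $a'_n$ in the same way, using $x'$.

For $|j|>N$, let $\mathcal B_j$ be generated by $\big(a_0,\ a'_j,\ (y_i)_{i\ne0,j}\big)$, and call the level sets of this map *cells*. Conditional distributions given $\mathcal B_j$ are carried by the cells. Since $a'_j$ is determined by $y^0$ and $a_0$ is determined by $y^j$, adjoining $y_j$ to $\mathcal B_j$ gives $\mathcal H_0$, while adjoining $y_0$ gives $\mathcal H_j'$. By (12) and stationarity,

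$$E(y_0\mid\mathcal B_j,y_j)=x_0,\qquad E(y_j\mid\mathcal B_j,y_0)=x_j'.$$

Hence the $d\times d$ conditional cross-covariance matrices satisfy

$$\operatorname{Cov}(x_0,y_j\mid\mathcal B_j)=\operatorname{Cov}(y_0,y_j\mid\mathcal B_j)=\operatorname{Cov}(y_0,x_j'\mid\mathcal B_j). \tag{13}$$

*Step 2: Each signal takes at most two values on a cell.* For two points of the same cell,

$$|x_i-\tilde x_i|\le\Delta\quad(i\ne j),\qquad|x'_i-\tilde x'_i|\le\Delta\quad(i\ne0). \tag{14}$$

Lemma 3(a) now has two consequences. First, $x_0$ and $x'_j$ vary over the cell by at most

$$\varepsilon_j=2^{-\lfloor(|j|-1)/N\rfloor}\Delta .$$

Second, distinct values of $x$ on the cell are at least $\Delta+1/N$ apart at time $j$, and distinct values of $x'$ are at least that far apart at time 0.

From now on take $|j|$ so large that $\sqrt3\,\varepsilon_j<1/N$ and $\Delta-3\delta-\varepsilon_j\ge\delta/3$. This is possible because $2\sqrt3-3>1/3$.

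Since $|x_j-x_j'|\le2\delta$, the values of $x_j$ on the cell lie in a ball of radius $2\delta+\varepsilon_j$. Among any three points in a ball of radius $R$, two are within $\sqrt3R$ of each other, because $\sum_{k<l}|b_k-b_l|^2\le3\sum_k|b_k|^2$ for any three vectors $b_k$. But

$$\sqrt3\,(2\delta+\varepsilon_j)<\Delta+1/N .$$

So $x$ takes at most two values on the cell. The same argument at time 0 applies to $x'$.

*Step 3: The direction in which $x_0$ moves.* Let $T_j$ be the event that the conditional law of $x$ given $\mathcal B_j$ is not a point mass. Almost surely on $T_j$, this law has exactly two atoms: the realized sequence $x$, and one other, which we write as $x+u^{(j)}$. Define

$$W_j=E(y_0\mid\mathcal B_j,x')-E(y_0\mid\mathcal B_j).$$

We claim that almost surely on $T_j$,

$$W_j\in\mathbb R\,u^{(j)}_0\qquad\text{and}\qquad|W_j|\ge\delta/3. \tag{15}$$

Work under the conditional law on a cell. If a random vector $V$ takes two values $v_1,v_2$ with probabilities $p,1-p$, then for any bounded random vector $Z$,

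$$\operatorname{Cov}(V,Z)=p(1-p)\,(v_1-v_2)\big(E(Z\mid V=v_1)-E(Z\mid V=v_2)\big)^{\mathsf T}. \tag{16}$$

Apply this with $V=x_0$ and $Z=y_j$. By Lemma 3(b), $u_0^{(j)}\ne0$. The two conditional means of $y_j$ are distinct, since they lie within $\delta$ of two values of $x_j$ that are more than $2\delta$ apart. So the matrix in (13) is nonzero, and its column space is $\mathbb R\,u_0^{(j)}$.

The right side of (13) is therefore nonzero, and so $x'$ also has exactly two atoms. By the transpose of (16), the same column space is spanned by the difference of the two values of $E(y_0\mid\mathcal B_j,x')$. The vector $W_j$ is a multiple of this difference. This proves the first part of (15).

For the second part, choose a point $(\tilde x,\tilde x',\tilde y)$ of the cell at which $\tilde x'$ differs from the realized $x'$. Then

$$|x_0'-\tilde x_0'|>\Delta,\qquad|\tilde x_0'-\tilde x_0|\le2\delta,\qquad|E(y_0\mid\mathcal B_j,x')-x_0'|\le\delta .$$

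Also, $E(y_0\mid\mathcal B_j)=E(x_0\mid\mathcal B_j)$ is within $\varepsilon_j$ of $\tilde x_0$. The triangle inequality gives $|W_j|\ge\Delta-3\delta-\varepsilon_j\ge\delta/3$.

*Step 4: Comparing the past with the future.* The field $\mathcal B_j$ is contained in $\mathcal H_0$. It contains the field generated by $a_0$ and $(y_i)_{0<|i|<|j|}$, which increases to $\mathcal H_0$ as $|j|\to\infty$.

Similarly, the field generated by $\mathcal B_j$ and $x'$ is contained in the one generated by $\mathcal H_0$ and $x'$. It contains the field generated by $a_0$, $a_0'$ and $(y_i)_{0<|i|<|j|}$, which increases to the latter.

Conditional expectations are orthogonal projections, so the martingale convergence theorem gives

$$W_j\to E(y_0\mid\mathcal H_0,x')-E(y_0\mid\mathcal H_0)\qquad\text{in }L^2\text{ as }|j|\to\infty. \tag{17}$$

The limit is the same for both signs of $j$.

Let $j$ and $k$ be large and positive. By (14) and Lemma 3(c), we have $\angle(u_0^{(j)},u_0^{(-k)})\ge1/N$ almost surely on $T_j\cap T_{-k}$. By (3) and (15), $|W_j-W_{-k}|\ge\delta/(6N)$ there. So (17) implies that

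$$P(T_j\cap T_{-k})\to0\qquad\text{as }j,k\to\infty .$$

Let $G_n$ be the event that the conditional law of $x$ given $\mathcal H'_n$ is not a point mass. The indicators of these events form a stationary sequence. Since $\mathcal B_j\subset\mathcal H_j'$, we have $G_j\subset T_j$ up to a null set. Thus

$$P(G_0\cap G_{j+k})=P(G_{-k}\cap G_j)\to0,$$

and it follows that

$$P(G_0)^2\le E\Big(\frac1n\sum_{i=1}^n\mathbf 1_{G_i}\Big)^2\to0 .$$

So $P(G_0)=0$, which means that $\mathcal H_0\subset\mathcal H_0'$ up to null sets. The hypotheses are symmetric in $x$ and $x'$, so the reverse inclusion also holds. □

*Proof of Theorem 1.* Fix an outcome for which the conclusion of Lemma 4 holds, and write $\hat x^{(m)}$ for the output of the algorithm. By Lemmas 2 and 4, for large $m$ the output is acceptable and regular, and the pair $(L,N)$ chosen by the algorithm stays in a finite set.

Let $Q_m$ be the empirical distribution of the shifts $\sigma^n(x,\hat x^{(m)},y)$, $0\le n\le m$, of the three finite sequences. Their entries are uniformly bounded. So any sequence of values of $m$ tending to infinity has a subsequence along which $(L,N)$ is constant and $Q_m$ converges weakly to a shift-invariant law $Q$. Denote the coordinates under $Q$ by $(x,x',y)$, and the supports of the first two marginals by $X$ and $X'$. These sets are compact and shift-invariant.

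Let $Z$ be the set of all limits, along the whole subsequence, of sequences $\sigma^{n_m}\hat x^{(m)}$ with $n_m\to\infty$ and $m-n_m\to\infty$. The set $Z$ is shift-invariant. It is regular, because (R1)–(R3) are closed conditions.

Every neighborhood of a point of $X'$ contains, for large $m$, a fraction of the shifts of $\hat x^{(m)}$ that is bounded away from 0. It therefore contains a shift with $\sqrt m\le n\le m-\sqrt m$. Hence $X'\subset Z$, and $X'$ is regular. The same argument and Lemma 2 show that $X$ is regular.

The bounds $|y_0-x_0|\le\delta$ and $|y_0-x_0'|\le\delta$ pass to the limit. Dividing (4) by $m+1$ gives

$$E_Q\big[(y_0-x_0)\varphi_k(x,y)\big]=E_Q\big[(y_0-x_0')\varphi_k(x',y)\big]=0\qquad\text{for every }k .$$

By the Stone–Weierstrass theorem these identities imply (12). Proposition 1 gives $Q(x=x')=1$. The average in (5) is $\int|x_0-x_0'|\,dQ_m$, so it tends to 0 along the subsequence. Since the original sequence of values of $m$ was arbitrary, (5) follows. □

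## 6. Proof of Theorem 2

Fix an outcome as in the preceding proof. If (6) fails, then there are $\varepsilon>0$ and, for infinitely many $m$, indices $n_m\in[\kappa_m,m-\kappa_m]$ with $|\hat x^{(m)}_{n_m}-x_{n_m}|\ge\varepsilon$. Pass to a subsequence along which $Q$, $X$, $X'$, $Z$ are defined as above, and along which

$$\sigma^{n_m}\hat x^{(m)}\to z^*,\qquad\sigma^{n_m}x\to x^* .$$

Then $z^*\in Z$, the sequence $x^*$ is an orbit in $\Lambda$, and $|z_0^*-x^*_0|\ge\varepsilon$.

Let $\mu$ be the limiting empirical distribution of the signal. The first marginal of $Q$ is the law of the orbit of a point with distribution $\mu$. Since $\mu$ has support $\Lambda$, the set $X$ consists of all orbits in $\Lambda$. Since $Q(x=x')=1$, we obtain $x^*\in X=X'\subset Z$.

Thus $x^*$ and $z^*$ are distinct members of the regular set $Z$. But $|z_i^*-x_i^*|\le2\delta\le\Delta$ for all $i$, because the signal and the output are both within $\delta$ of the data. This contradicts Lemma 3(a). □

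## 7. Proof of Theorem 4

**7.1. Part (a).** We use the following special case of a theorem of Gassiat, Le Corff and Lehéricy [5, Theorem 1 of the arXiv version].

> Let $(U_1,U_2)$ be a bounded random vector in $\mathbb R^d\times\mathbb R^d$, and let $(U_1,U_2)$, $\epsilon_1$, $\epsilon_2$ be independent. Suppose that $E\exp\{\sqrt{-1}(\zeta_1\cdot U_1+\zeta_2\cdot U_2)\}$ does not vanish identically in either variable when the other is fixed at any point of $\mathbb C^d$. Among all such models, the law of $(U_1+\epsilon_1,U_2+\epsilon_2)$ determines the laws of $\epsilon_1$ and $\epsilon_2$ up to translation.

The proof of Lemma 4 also applies to (7), with $\nu$ the true error law. Repeat the proofs of Theorems 1 and 2 with $\Delta=2\delta$, choosing the subsequence so that the measures in (7) associated with $\hat x^{(m)}$ converge to some $\nu'$. Only the proof that $Q(x=x')=1$ has to be replaced.

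Passing to the limit in (7) shows that, under $Q$, the vector $y_0-x_0$ has law $\nu$ and is independent of $(x,y^0)$. Likewise $y_0-x'_0$ has law $\nu'$ and is independent of $(x',y^0)$. By (4), both laws have mean zero. By stationarity, $(x_0,x_1)$, $y_0-x_0$ and $y_1-x_1$ are independent, and similarly for $x'$.

By Lemma 3(b), $x_0$ and $x_1$ are functions of each other. For fixed $\zeta\in\mathbb C^d$, the complex measure

$$B\mapsto E\big[\exp(\sqrt{-1}\,\zeta\cdot x_0);\ x_1\in B\big]$$

therefore has a nowhere vanishing density with respect to the law of $x_1$. So its Fourier transform is not identically zero. The same holds with the two times interchanged, and for $x'$. The quoted theorem shows that $\nu'$ is a translate of $\nu$. Both are centered, so $\nu'=\nu$.

Let $\tau$ and $\tau'$ be the conditional laws of $x_0$ and $x_0'$ given $y^0$. The conditional law of $y_0$ is $\tau*\nu=\tau'*\nu$. The characteristic function of $\nu$ is nonzero near 0, and those of $\tau,\tau'$ are entire. Hence $\tau=\tau'$.

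By Lemma 3(a), distinct elements of $X$ that are within $\delta$ of $y$ at all times $i\neq0$ are more than $2\delta$ apart at time 0. So $\tau$ is carried by a finite set whose points are more than $2\delta$ apart. Almost surely $x_0$ and $x_0'$ both belong to this set, and $|x_0-x_0'|\le2\delta$. Thus $x_0=x_0'$, and $x=x'$ by stationarity. □

**7.2. Part (b).** This is the homoclinic pair argument of [8, 9], applied to a suitable horseshoe. Fix $D\in(\Delta,2\delta)$. By Proposition 2, with translations as charts, for small $\lambda$ the sequences

$$x_n=\Big(Ds_n+\sum_{k\ge1}\lambda^ks_{n+k},\ \ \sum_{k\ge1}\lambda^ks_{n-k},\ \ 0,\dots,0\Big),\qquad\mathbf s\in\{0,1\}^{\mathbb Z},$$

are the orbits of a horseshoe. If $\lambda\le1/2$ and $D-2\lambda>\Delta$, then $\Delta$ is a separation threshold. Changing the single symbol $s_n$ moves $x_n$ by $D$, and moves $x_{n+i}$ by $\lambda^{|i|}<D$ for $i\ne0$.

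Give the errors the density $f^2$, where $f$ is smooth, radial, positive on $\{|w|<\delta\}$, and zero elsewhere. The Hellinger affinity

$$A(u)=\int f(w)f(w-u)\,dw=1-\tfrac12\|f-f(\cdot-u)\|_2^2$$

is continuous, positive for $|u|\le D$, and at least $1-C|u|^2$. Affinities multiply over independent coordinates. Hence the laws of the data before and after the change have affinity at least some $c>0$ that does not depend on $m$, $n$ or $\mathbf s$.

By the Cauchy–Schwarz inequality, the minimum of the two data densities has integral at least $c^2/2$. So for any filter, the probabilities of the event $|\hat x_n-x_n|\ge D/2$ in the two models add up to at least $c^2/2$.

Now choose $\mathbf s$ by tossing a fair coin. The expected fraction of indices with $|\hat x_n-x_n|\ge D/2$ is at least $c^2/4$ for every $m$. By bounded convergence, the filter cannot be weakly consistent for every orbit. □

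## 8. Appendix: Horseshoes with Prescribed Charts

The following is Smale's standard construction, carried out in given coordinates.

**Proposition 2.** *Let $d\ge2$, let $S$ be a finite set with at least two elements, and let $g,h:S\to[0,1]$ be injective. For $s\in S$, let $\Psi_s$ be an orientation-preserving $C^\infty$ embedding of a neighborhood of $0\in\mathbb R^d$ into $\mathbb R^d$, with the points $\Psi_s(0)$ distinct. For $\mathbf s\in S^{\mathbb Z}$ put*

$$\alpha(\mathbf s)=\sum_{k\ge1}\lambda^kg(s_k),\qquad\beta(\mathbf s)=\sum_{k\ge1}\lambda^kh(s_{-k}),\qquad\pi(\mathbf s)=\Psi_{s_0}\big(\alpha(\mathbf s),\beta(\mathbf s),0\big).$$

*For all small $\lambda>0$, the map $\pi$ is injective, and $\pi(S^{\mathbb Z})$ is a horseshoe of a $C^\infty$ diffeomorphism $F$ of $\mathbb R^d$ that satisfies $F\circ\pi=\pi\circ\sigma$.*

*Proof.* Let $B$ be the closed ball of radius $3\lambda$ about 0, with coordinates $(a,b,\gamma)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. For $s,t\in S$ define orientation-preserving embeddings of $B$ by

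$$I_{st}(a,b,\gamma)=\Psi_s\big(\lambda g(t)+\lambda a,\ b,\ \gamma\big),\qquad O_{st}(a,b,\gamma)=\Psi_t\big(a,\ \lambda h(s)+\lambda b,\ \lambda\gamma\big).$$

Take $\lambda$ so small that images under different charts are disjoint, and that $6\lambda$ is less than every gap between values of $g$ or of $h$. Then the discs $I_{st}(B)$ are pairwise disjoint, and so are the discs $O_{st}(B)$.

The disc theorem [12] says that two orientation-preserving embeddings of a closed $d$-disc in a connected oriented $d$-manifold differ by a compactly supported diffeomorphism. Apply it to one pair $(s,t)$ at a time, working in the complement of the target discs already matched. This complement is connected, since $d\ge2$. The result is a diffeomorphism $F$ of $\mathbb R^d$ with $F\circ I_{st}=O_{st}$ for all $s,t$.

Since $\alpha,\beta\in[0,2\lambda]$, the point $(\alpha(\sigma\mathbf s),\beta(\mathbf s),0)$ lies in the interior of $B$. Its image under $I_{s_0s_1}$ is $\pi(\mathbf s)$, and its image under $O_{s_0s_1}$ is $\pi(\sigma\mathbf s)$. Thus $F\circ\pi=\pi\circ\sigma$. The point $F^n\pi(\mathbf s)$ determines $s_n$, so $\pi$ is injective.

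Finally, near $\pi(\mathbf s)$, the map $F$ read in the charts $\Psi_{s_0}$ and $\Psi_{s_1}$ is affine, with linear part $\operatorname{diag}(\lambda^{-1},\lambda,\dots,\lambda)$. The derivatives of the charts and of their inverses are bounded on the relevant compact sets, so (2) holds. □

## References

[1] R. Bowen (1975) *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms.* Lecture Notes in Math. **470**, Springer.

[2] P. L. Davies & A. Kovac (2001) Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29** 1–65.

[3] A. Dembo & Y. Peres (1994) A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

[4] H. Furstenberg (1967) Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Math. Systems Theory* **1** 1–49.

[5] É. Gassiat, S. Le Corff & L. Lehéricy (2022) Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50**. arXiv:2006.14226.

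[6] H.-O. Georgii (1988) *Gibbs Measures and Phase Transitions.* de Gruyter, Berlin.

[7] E. Kostelich & J. Yorke (1990) Noise reduction: finding the simplest dynamical system consistent with the data. *Physica D* **41** 183–196.

[8] S. P. Lalley (1999) Beneath the noise, chaos. *Ann. Statist.* **27** 461–479. Theorem numbers refer to Technical Report 97-14, Department of Statistics, Purdue University.

[9] S. P. Lalley & A. B. Nobel (2006) Denoising deterministic time series. *Dyn. Partial Differ. Equ.* **3**. arXiv:nlin/0604052.

[10] K. McGoff, S. Mukherjee & N. Pillai (2015) Statistical inference for dynamical systems: a review. *Statist. Surveys* **9**. arXiv:1204.6265.

[11] K. McGoff & A. B. Nobel (2020) Empirical risk minimization and complexity of dynamical models. *Ann. Statist.* **48**.

[12] R. S. Palais (1960) Extending diffeomorphisms. *Proc. Amer. Math. Soc.* **11** 274–277.

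[13] P. Smolensky (1986) Information processing in dynamical systems: foundations of harmony theory. In *Parallel Distributed Processing*, Vol. 1. MIT Press.
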